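# On the limits of data-driven mixed-integer programming with incomplete data: sharp competitive ratios for prediction rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear mixed-integer programs with nonnegative decisions and nonnegative, finitely supported random costs. Each training sample reveals a prescribed subset of the costs. Ketkov and Shilov proposed a prediction rule for incomplete data that places a relative entropy ball around each empirical marginal. We determine how far it can be improved, by comparing its predicted cost with the smallest one that any rule with the same out-of-sample guarantee can attain in the large-sample limit.

The worst-case limiting ratio of the component-wise rule is exactly $H/(1-e^{-H})$, where $H\ge1$ is an explicit function of the observation pattern. No rule that is linear in the decision has a better worst case. We then construct a polynomial-time prediction rule whose expected ratio is at most $e/(e-1)$ for every pattern and every sample size. Finally, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time rule with the same finite sample guarantee attains a smaller constant from polynomially many samples. This holds on a class of instances where polynomially many samples suffice for the ratio $1+\varepsilon$ if running time is unrestricted.

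## 1. Introduction

Consider the stochastic programming problem
$$
\min_{x\in X} f(x,P):=\mathbb E_P\{c^\top x\},\tag{1}
$$
where $X$ is a mixed-integer set of decisions and the cost vector $c$ has an unknown distribution $P$. The decision-maker has a training data set in which some components of $c$ are recorded more often than others. From these data a *prediction rule* computes a bound on $f(x,P)$ that may fail only with exponentially small probability. A *prescription rule* also selects the decision.

Ketkov and Shilov [1] bound each expected cost separately by distributionally robust optimization (DRO), and then solve one deterministic problem. Their rule is easy to compute, but it ignores which costs were recorded together. We ask how much is lost in this way, and how much of the loss an efficient rule can recover.

### 1.1. Related literature

For complete data, Van Parys, Mohajerin Esfahani and Kuhn [2] show that the least conservative continuous predictor with a given exponential guarantee is a worst-case expectation over a relative entropy ball. Sutter, Van Parys and Kuhn [3] extend this principle to statistics that obey a suitable large deviation principle. Bennouna and Van Parys [4] treat other decay regimes. Our benchmark is the value that this principle suggests for incomplete data.

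Ketkov and Shilov [1] prove that their rule is weakly optimal. For affinely related supports, they also establish optimality at empirical marginals that share one mass function. They leave strong optimality open, and their results do not bound the loss at other points. Ketkov [5] subsequently studies incomplete data with Wasserstein ambiguity sets.

In statistics, Berrett [6] characterizes the asymptotically optimal mean squared error for estimating a mean from a complete sample and several incomplete ones, in fixed dimension. Chen, Valiant and Valiant [7] consider worst-case values collected by a known random process. They obtain a polynomial-time $\pi/2$-approximation to the best semilinear estimator. Their benchmark is a worst-case error within a restricted class, whereas ours is the optimum over all rules at each distribution.

Recent work [8, 9] gives evidence of gaps between statistical and computational limits for Gaussian data missing *not* at random, through lower bounds for restricted families of algorithms. Deciding whether given marginals are compatible has long been known to be NP-hard [10]. In our lower bound the missingness is independent of the values, and the marginals are always compatible, since the data come from an efficiently samplable distribution. The constant $e/(e-1)$ is also familiar as the correlation gap of monotone submodular functions [11], which is a different quantity.

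To our knowledge, neither the ratio of the component-wise rule nor the best ratio attainable in polynomial time was previously known.

### 1.2. Our approach and contribution

Let $f_*(x,P)$ be the smallest prediction attainable in the large-sample limit. Competing rules may use the entire data set, rather than only the empirical marginals as in [1]. We measure a rule by the ratio of its expected prediction to $f_*$ and address three questions.

- **Q1.** What is the worst-case ratio of the component-wise rule?
- **Q2.** Can an efficient prediction rule have a bounded ratio for all observation patterns?
- **Q3.** What is the smallest ratio attainable in polynomial time?

For **Q1**, let $T_a$ be the number of observations of the $a$-th cost. Charge each sample the largest value of $1/T_a$ among the costs that it reveals and the decision uses, and let $H$ be the total charge. The limiting ratio is at most
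$$
\Gamma(H):=\frac{H}{1-e^{-H}}
$$
(Theorem 1). For every pattern this bound is sharp, provided that components may be duplicated and the decay rate may be small. The same examples apply to every rule that replaces $c$ by one surrogate vector valid for all nonnegative decisions (Theorem 2). Thus the rule of [1] has the best worst case among such rules, although this worst case can be as large as the dimension.

For **Q2**, we spread each cost over the samples that reveal it by solving a load balancing problem. The resulting rule has ratio at most $\Gamma(1)=e/(e-1)\approx1.582$, with no correction for the dimension, the supports or the sample size. A prescription rule with the same ratio and an asymptotic guarantee is obtained from one mixed-integer convex program (Theorem 3).

For **Q3**, we prove that $e/(e-1)$ is optimal for polynomial-time prediction with a finite sample guarantee and polynomially many samples, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4). This holds for a suitable small decay rate, even if there is only one feasible decision, each cost takes at most six values, and each sample reveals at most five costs.

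All ratios concern the total predicted cost. In the extremal examples, the relevant costs are usually small and occasionally large.

Section 2 introduces the model and the benchmark. Section 3 answers **Q1** and **Q2**, Section 4 answers **Q3**, and Section 5 concludes.

**Notation.** We write $D(P\|Q)$ for relative entropy, $\mathrm{kl}(m,q)$ for its value at Bernoulli distributions with means $m$ and $q$, and $P_O$ for the marginal of $P$ on an index set $O$. Put $\theta=1-1/e$. We use the data processing inequality, Pinsker's inequality and the method of types [12], together with the standard inequalities
$$
\mathbb E_P\{\phi\}-\ln\mathbb E_Q\{e^{\phi}\}\le D(P\|Q),\tag{2}
$$
$$
Q(Z)\le-\ln(1-Q(Z))\le D(P\|Q)\quad\text{if }P(Z)=0.\tag{3}
$$

## 2. Problem formulation

### 2.1. Modeling assumptions and terminology

Let $\mathcal A=\{1,\dots,n\}$. We make the following assumptions.

- **A1.** Each $c_a$ belongs to a known finite set $\mathcal S_a\subset[0,\infty)$ with $d_a$ elements and maximum $\bar z_a>0$. The distribution $P$ is an arbitrary member of the set $\mathcal Q$ of distributions on $\mathcal S_1\times\dots\times\mathcal S_n$.
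- **A2.** The set $X\subset\mathbb R^n_+\setminus\{0\}$ is nonempty and compact.
- **A3.** An *observation pattern* is a known list $O_1,\dots,O_N$ of nonempty subsets that cover $\mathcal A$. We call these subsets *rows* and allow repetitions. For each row $j$ we draw $k$ cost vectors from $P$ and observe their components in $O_j$. All $kN$ vectors are independent.

Taking $k=1$ describes an arbitrary fixed pattern of missing entries, and $k\to\infty$ is the large-sample limit. Put $T_a=|\{j:a\in O_j\}|$, so that $c_a$ is observed $kT_a$ times. Given a decay rate $r>0$ as in [1], set $L=r\min_aT_a$. For a given decision $x$ and distribution $P$ we abbreviate
$$
w_a=\bar z_ax_a,\qquad y_a=c_a/\bar z_a\in[0,1],\qquad m_a=\mathbb E_P\{y_a\}.
$$

The costs in [1] are strictly positive. We allow zero only for convenience. Adding $\eta$ to every support point adds $\eta\sum_ax_a$ to every expected cost, so our lower bounds persist for sufficiently small $\eta>0$.

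**Definition 1 (Rules and guarantees).** A *prediction rule* maps the data and a decision $x$ to a number $\hat f(x)\ge0$. It may be randomized and may depend on the supports, the pattern, $L$ and $k$. Its *finite sample guarantee* and *asymptotic guarantee* are
$$
\Pr\nolimits_Q\{f(x,Q)>\hat f(x)\}\le e^{-kL}\qquad\forall x\in X,\ Q\in\mathcal Q,\tag{FG}
$$
$$
\limsup_{k\to\infty}\frac1k\ln\Pr\nolimits_Q\{f(x,Q)>\hat f(x)\}\le-L\qquad\forall x\in X,\ Q\in\mathcal Q.\tag{AG}
$$
A *prescription rule* returns a decision $\hat x\in X$ and a value $\hat v\ge0$. Its guarantees are defined in the same way, using the event $\{f(\hat x,Q)>\hat v\}$.

### 2.2. A benchmark for prediction and prescription

Define
$$
I(P,Q)=\sum_{j=1}^ND(P_{O_j}\|Q_{O_j}),\qquad
f_*(x,P)=\max\{f(x,Q):Q\in\mathcal Q,\ I(P,Q)\le L\}.
$$
The next result justifies this benchmark. It follows the reasoning of [2, 3], but we need a version with explicit control of the sample size.

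**Proposition 1.** *Let $0<\varepsilon\le1$.*

1. *Every prescription rule satisfying (AG) obeys $\Pr_P\{\hat v<\min_{x\in X}f_*(x,P)-\varepsilon\}\to0$ for every $P$. In particular, every prediction rule satisfying (AG) obeys $\liminf_k\mathbb E_P\{\hat f(x)\}\ge f_*(x,P)$.*
2. *Let $\bar d=\sum_j\prod_{a\in O_j}d_a$. There is a prediction rule satisfying (FG) such that $\mathbb E_P\{\hat f(x)\}\le(1+\varepsilon)f_*(x,P)$ for all $x$ and $P$, whenever $k$ exceeds a fixed polynomial in $\bar d$, $1/L$ and $1/\varepsilon$.*

*Proof.* See Appendix A. ∎

Both of our upper bounds rest on the following estimate of $f_*$.

**Lemma 1.** *Let $s\in\mathbb R^n_+$ satisfy $\sum_j\max_{a\in O_j}s_a\le L$, and put*
$$
F(s)=\sum_{a}w_a\bigl(1-e^{-s_a}(1-m_a)\bigr).
$$
*Then $f_*(x,P)\ge F(s)$. Moreover, every prediction rule satisfying (FG) obeys*
$$
\mathbb E_P\{\hat f(x)\}\ge\Bigl(1-\frac1{kL}\Bigr)F(s).
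$$

*Proof.* Draw $c\sim P$ and an independent exponential variable $U$ with mean one. For every $a$ with $s_a>U$, replace $c_a$ by $\bar z_a$. The resulting distribution $Q^s$ satisfies $f(x,Q^s)=F(s)$. Row $j$ is unchanged if $U\ge\max_{a\in O_j}s_a$, so
$$
Q^s_{O_j}\ge\exp\Bigl(-\max_{a\in O_j}s_a\Bigr)P_{O_j}\tag{4}
$$
pointwise. Hence $I(P,Q^s)\le L$, which proves the first claim.

For $\lambda\in[0,1]$, concavity and $F(0)\ge0$ give $F(\lambda s)\ge\lambda F(s)$. By (4), the law of the data under $Q^{\lambda s}$ is at least $e^{-\lambda kL}$ times its law under $P$. Applying (FG) to $Q^{\lambda s}$ therefore gives
$$
\Pr\nolimits_P\{\hat f(x)<\lambda F(s)\}\le e^{-(1-\lambda)kL}.
$$
It follows that $\mathbb E_P\{\hat f(x)\}\ge F(s)\int_0^1(1-e^{-(1-\lambda)kL})\,d\lambda$, which implies the second claim. ∎

## 3. Solution techniques

### 3.1. Properties of the component-wise prediction rule

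The rule $\hat f_{DR}$ of [1] replaces each $c_a$ by its largest expectation over the distributions $Q_a$ with $D(\hat P_a\|Q_a)\le r_a$. Here $\hat P_a$ is the empirical marginal and
$$
r_a=\frac{d_a\ln(kT_a+1)+kL+\ln n}{kT_a}.
$$
The proof of [1, Theorem 1] shows that this rule satisfies (FG). The univariate bound is continuous in the center [2], and it is concave and nondecreasing in the radius. Thus $\hat f_{DR}(x)$ converges in probability and in mean to
$$
f_{DR}(x,P)=\sum_ax_a\max\{\mathbb E_{Q_a}\{c_a\}:T_aD(P_a\|Q_a)\le L\}.
$$

**Definition 2 (Overlap number).** For a decision $x$, let
$$
H(x)=\sum_{j=1}^N\max\{1/T_a:a\in O_j,\ x_a>0\},
$$
where an empty maximum is zero.

This is the Shtarkov sum [13] of the uniform distributions on the sets $\{j:a\in O_j\}$ with $x_a>0$. It lies between $1$ and the number of components used by $x$.

**Example 1.** If all components used by $x$ appear in the same rows, then $H(x)=1$. If no two of them share a row, then $H(x)$ is their number. If the pattern is nested, with $c_a$ observed in rows $1,\dots,T_a$, then row $j$ contributes at most $1/\max\{j,T_{\min}\}$. In that case $H(x)\le1+\ln(T_{\max}/T_{\min})$. □

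**Theorem 1.** *For every pattern, $L>0$, $x\in X$ and $P\in\mathcal Q$,*
$$
f_*(x,P)\le f_{DR}(x,P)\le\Gamma(H(x))\,f_*(x,P).
$$

*Proof.* Data processing gives $I(P,Q)\ge T_aD(P_a\|Q_a)$, which proves the first inequality.

Write $H=H(x)$. Set $s_a=L/(HT_a)$ if $x_a>0$, and $s_a=0$ otherwise. Then $\sum_j\max_{a\in O_j}s_a=L$. Fix $a$ with $x_a>0$ and a distribution $Q_a$ with $D(P_a\|Q_a)\le L/T_a=Hs_a$. Put
$$
q_a=\mathbb E_{Q_a}\{y_a\},\qquad v_a=1-e^{-s_a}(1-m_a).
$$
We have
$$
1-(1-e^{-H})q_a\ \ge\ \mathbb E_{Q_a}\{e^{-Hy_a}\}\ \ge\ e^{-H(s_a+m_a)}\ \ge\ (1-v_a)^H\ \ge\ 1-Hv_a .
$$
The four steps use, in order, convexity of the exponential on $[0,1]$, inequality (2), the bound $e^{-m_a}\ge1-m_a$, and Bernoulli's inequality with $H\ge1$. Thus $q_a\le\Gamma(H)v_a$. Multiplying by $w_a$ and summing gives $f_{DR}(x,P)\le\Gamma(H)F(s)$. Lemma 1 completes the proof. ∎

Minimizing over $X$ shows that no prescription rule satisfying (AG) improves the limiting optimal value of [1] by more than the factor $\max_{x\in X}\Gamma(H(x))$. Since $\Gamma(H)\le H+1/(e-1)$ for $H\ge1$, this factor is at most $e/(e-1)+\ln(T_{\max}/T_{\min})$ for nested patterns.

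For complete data, take $P$ to be the joint empirical distribution. Then $\min_xf_*(x,P)$ is the nonlinear model of [2], which is solved by enumeration in the experiments of [1]. By Theorem 1, the component-wise model with the same radius yields an $e/(e-1)$-approximate solution from a single deterministic problem.

We next show that the factor is sharp. Call a prediction rule *linear* if $\hat f(x)=\hat c^\top x$ for a data-dependent vector $\hat c\ge0$, and (AG) holds for all $x\ge0$. Both $\hat f_{DR}$ and the Hoeffding rule in [1] are linear.

We need an elementary limit. Let $h>0$, $\mu=1/(e^h-1-h)$ and $\mu<\kappa<\mu e^h$. If $\rho\downarrow0$ and $m/\rho\to\mu$, then
$$
\frac{\mathrm{kl}(m,\kappa\rho)}{\rho}\longrightarrow\kappa-\mu-\mu\ln\frac\kappa\mu<1.\tag{5}
$$
The inequality holds because the limit increases for $\kappa>\mu$ and equals $1$ at $\kappa=\mu e^h$.

**Theorem 2.** *Take any pattern, let $H$ be its overlap number when all components are used, and let $\varepsilon>0$. For every sufficiently small $L>0$, one can replace each component by finitely many $\{0,1\}$-valued components observed in the same rows, and choose $P$ and $x$ with $H(x)=H$, so that*
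$$
f_{DR}(x,P)>(\Gamma(H)-\varepsilon)f_*(x,P).
$$
*On this instance, every linear rule satisfies $\liminf_k\mathbb E_P\{\hat f(x)\}\ge f_{DR}(x,P)$.*

*Proof.* **Step 1: the instance.** Put $\mu=1/(e^H-1-H)$. Replace component $a$ by a block of $M_a=\lceil T_a/(\mu L)\rceil$ components, with $L$ small enough that $M_a\ge2$. Under $P$ the blocks are independent, and each is a uniformly random standard basis vector. Each component of block $a$ then has mean $1/M_a$, while the block average $Y_a$ equals $1/M_a$ with probability one.

For each row $j$, choose $a(j)\in O_j$ with the smallest $T_a$, and let $n_a=|\{j:a(j)=a\}|$. Give every component of block $a$ the decision value $n_a/M_a$. Then
$$
H(x)=\sum_j\frac1{T_{a(j)}}=H,\qquad f(x,Q)=\sum_j\mathbb E_Q\{Y_{a(j)}\}.
$$

**Step 2: the ratio.** Row $j$ reveals $Y_{a(j)}\in[0,1]$, which is constant under $P$. By (3),
$$
\mathbb E_Q\{Y_{a(j)}\}\le1/M_{a(j)}+D(P_{O_j}\|Q_{O_j}).
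$$
Summing over the rows gives $f_*(x,P)\le(\mu H+1)L$.

Fix $\kappa\in(\mu,\mu e^H)$ and apply (5) with $\rho=L/T_a$. For small $L$, the univariate bound for every component of block $a$ is at least $\kappa L/T_a$. Hence $f_{DR}(x,P)\ge\kappa HL$. The first claim follows by taking $\kappa$ close to $\mu e^H$, because
$$
\frac{\mu e^HH}{\mu H+1}=\frac{He^H}{e^H-1}=\Gamma(H).
$$

**Step 3: linear rules.** Let $i$ be a component of block $a$. For any distribution $Q_i$ on $\{0,1\}$, define $Q(c)=P(c)Q_i(c_i)/P_i(c_i)$. Since the blocks are independent, only the $T_a$ rows containing block $a$ change their distribution, and $I(P,Q)=T_aD(P_i\|Q_i)$.

Thus $f_*$ and $f_{DR}$ agree at every standard basis vector. By Proposition 1, $\liminf_k\mathbb E_P\{\hat c_i\}$ is at least the univariate bound for $c_i$. Multiply by $x_i$ and sum. ∎

The positive decision values can be absorbed into the supports, so the same ratios arise with binary decisions and two-point supports.

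### 3.2. Load-balanced prediction and prescription rules

By Theorem 2, a rule with a bounded ratio must be nonlinear in $x$. We construct one in two stages. Neither stage uses the observed values.

First, split each weight $w_a$ among the rows that reveal $c_a$, by solving
$$
\min_{\omega\ge0}\ \sum_jb_j^2\qquad\text{s.t.}\qquad b_j=\sum_{a\in O_j}\omega_{ja},\qquad\sum_{j:\,a\in O_j}\omega_{ja}=w_a .\tag{6}
$$
This is a classical load balancing problem; compare the lexicographically optimal bases of Fujishige [14]. An optimal solution satisfies
$$
\omega_{ja}>0\quad\Longrightarrow\quad b_j=\min\{b_i:a\in O_i\},\tag{7}
$$
since otherwise moving a little weight to a less loaded row would decrease the objective.

Second, let $\nu>0$ be the unique number for which
$$
t_j=\ln\max\{1,b_j/\nu\}\qquad\text{satisfies}\qquad\sum_jt_j=L.
$$
Let $\hat y_{ja}$ be the average of the $k$ observations of $y_a$ in row $j$. The *load-balanced prediction rule* is
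$$
\hat f_B(x)=\frac e{e-1}\sum_j\sum_{a\in O_j}\omega_{ja}\bigl(1-e^{-t_j}(1-\hat y_{ja})\bigr).\tag{8}
$$

For prescription, let $\ell(\sigma,w)=\sigma\ln(\sigma/w)-\sigma+w$, with $\ell(0,w)=w$ and $\ell(\sigma,0)=\infty$ for $\sigma>0$. Define
$$
\Phi(x,\nu,\varphi)=\nu L+\sum_j\sum_{a\in O_j}\varphi_{ja}\hat y_{ja}+\sum_a\ell\Bigl(\sum_{j:\,a\in O_j}\varphi_{ja},\ \bar z_ax_a\Bigr),
$$
and let $\hat x_B$ be an optimal decision in
$$
\hat v_B=\frac e{e-1}\min\Bigl\{\Phi(x,\nu,\varphi):x\in X,\ \varphi\ge0,\ \sum_{a\in O_j}\varphi_{ja}\le\nu\ \ \forall j\Bigr\}.\tag{9}
$$
The function $\Phi$ is jointly convex, lower semicontinuous and at least $\nu L$, so the minimum is attained. Problem (9) adds only continuous variables to the description of $X$.

**Theorem 3.** *The following statements hold for every pattern and every $L>0$.*

1. *For every $k\ge1$, the rule $\hat f_B$ satisfies (FG), and*
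$$
\mathbb E_P\{\hat f_B(x)\}\le\frac e{e-1}f_*(x,P)\qquad\forall x\in X,\ P\in\mathcal Q.
$$
*For rational inputs it can be evaluated in time polynomial in the input length and the number of required digits.*

2. *If $kL>1$, then every prediction rule $\hat f$ satisfying (FG) obeys*
$$
\mathbb E_P\{\hat f_B(x)\}\le\frac e{e-1}\cdot\frac{kL}{kL-1}\,\mathbb E_P\{\hat f(x)\}\qquad\forall x\in X,\ P\in\mathcal Q.
$$

3. *The prescription rule $(\hat x_B,\hat v_B)$ satisfies (AG), and $\mathbb E_P\{\hat v_B\}\le\frac e{e-1}\min_{x\in X}f_*(x,P)$ for all $P$ and $k$.*

*Proof.* **Step 1: two inequalities.** Fix $Q$, and put $q_a=\mathbb E_Q\{y_a\}$ and $\psi_a=-\ln(1-\theta q_a)$. Since $e^{-y}\le1-\theta y$ on $[0,1]$, we have $\mathbb E_Q\{e^{\psi_a-y_a}\}\le1$. This is the Chernoff transform with a fixed parameter, as used by Catoni [15].

Let $\lambda_{ja}\ge0$ be deterministic weights with $\sum_{a\in O_j}\lambda_{ja}\le1$ for each $j$. Convexity of the exponential gives
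$$
\mathbb E_Q\Bigl\{\exp\sum_{a\in O_j}\lambda_{ja}(\psi_a-y_a)\Bigr\}\le1 .
$$
Independence of the $kN$ samples and Markov's inequality now yield
$$
\Pr\nolimits_Q\Bigl\{\sum_{j,a}\lambda_{ja}(\psi_a-\hat y_{ja})>L\Bigr\}\le e^{-kL}.\tag{10}
$$

Maximizing over $\psi$ shows that $w(1-e^{-\psi})-\sigma\psi\le\ell(\sigma,w)$. Since $\theta f(x,Q)=\sum_aw_a(1-e^{-\psi_a})$, every feasible point of (9) satisfies
$$
\theta f(x,Q)-\Phi(x,\nu,\varphi)\le\sum_{j,a}\varphi_{ja}(\psi_a-\hat y_{ja})-\nu L.\tag{11}
$$

**Step 2: the finite sample guarantee.** Fix $x$, take $\omega,\nu,t$ as in (8), and set
$$
\varphi_{ja}=\omega_{ja}e^{-t_j},\qquad s_a=\min\{t_j:a\in O_j\}.
$$
This point is feasible in (9), because $\sum_a\varphi_{ja}=\min\{b_j,\nu\}$. By (7), we have $t_j=s_a$ whenever $\omega_{ja}>0$. Consequently $\sigma_a:=\sum_j\varphi_{ja}=w_ae^{-s_a}$, and
$$
\sum_a\sigma_as_a=\sum_jt_j\min\{b_j,\nu\}=\nu L .
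$$
Substituting $\ell(\sigma_a,w_a)=w_a-\sigma_a-\sigma_as_a$ gives
$$
\Phi(x,\nu,\varphi)=\theta\hat f_B(x).\tag{12}
$$
The weights $\lambda_{ja}=\varphi_{ja}/\nu$ are deterministic, so (10)–(12) imply (FG).

**Step 3: the ratio.** Using again that $t_j=s_a$ whenever $\omega_{ja}>0$, we obtain
$$
\theta\,\mathbb E_P\{\hat f_B(x)\}=\sum_aw_a\bigl(1-e^{-s_a}(1-m_a)\bigr)=F(s).
$$
Moreover, $\sum_j\max_{a\in O_j}s_a\le\sum_jt_j=L$. Lemma 1 gives the inequalities in parts 1 and 2.

Problem (6) is a rational convex quadratic program, so it can be solved exactly in polynomial time [16]. If $b_{(1)}\ge b_{(2)}\ge\cdots$ are the positive loads, then
$$
\ln\nu=\max_i\frac1i\Bigl(\sum_{j\le i}\ln b_{(j)}-L\Bigr).
$$
Hence (8) can be evaluated to any precision in polynomial time. Rounding the result upward preserves (FG).

**Step 4: prescription.** Apply (10) to each array $\lambda$ of zeros and ones with at most one nonzero entry per row. The union bound shows that
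$$
\sum_j\max\Bigl\{0,\max_{a\in O_j}(\psi_a-\hat y_{ja})\Bigr\}\le L
$$
fails with probability at most $e^{-kL}\prod_j(|O_j|+1)$. When this inequality holds, the right-hand side of (11) is nonpositive at every feasible point. In particular, $f(\hat x_B,Q)\le\hat v_B$. This proves (AG).

Finally, (12) gives $\hat v_B\le\hat f_B(x)$ for every $x\in X$. Take expectations at a minimizer of $f_*(\cdot,P)$. ∎

The rule $\hat f_B$ improves the worst case, but on individual instances it can exceed $\hat f_{DR}$. The minimum of the two predictions fails with probability at most $2e^{-kL}$. It therefore satisfies (AG) and inherits both upper bounds.

## 4. Computational lower bounds

### 4.1. The prediction problem

Call an instance *simple* if all supports lie in $\{0,\dots,5\}$, every row has at most five elements, and $X$ consists of one standard basis vector. Such an instance has $\bar d\le6^5N$. For fixed $L$, Proposition 1 therefore gives the ratio $1+\varepsilon$ from polynomially many samples. The next theorem shows that efficient rules cannot approach this ratio. Running time is measured in the length of the input, including the data set.

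**Theorem 4.** *For every $\gamma<e/(e-1)$ there is a rational $L>0$ with the following property. Suppose that there are a randomized polynomial-time prediction rule and a polynomial $p$ such that, on every simple instance with this $L$ and for all $k\ge p(n+N)$, the rule satisfies (FG) and*
$$
\mathbb E_P\{\hat f(x)\}\le\gamma f_*(x,P)\qquad\forall P\in\mathcal Q.
$$
*Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

We reduce from graph 3-coloring. A coloring will provide a costly alternative distribution that the data cannot exclude, although the data are generated without knowing a coloring. The idea of simulating local views of a hidden witness comes from zero-knowledge proofs [17]. No cryptographic assumption is needed here.

*Proof.* **Step 1: constants.** We may assume $\gamma\ge1$. For $\mu=1/(e-2)$ we have $\mu e/(\mu+1)=e/(e-1)$. Choose $\kappa$ with $\gamma(\mu+1)<\kappa<\mu e$. By (5) with $h=1$ and continuity, there are rational numbers $L>0$ and $0<m<q<1$ such that
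$$
\mathrm{kl}(m,q)<L,\qquad\gamma(m+L)<q .
$$
Choose a positive integer $M$ so large that
$$
B:=m+L+\sqrt{L/(2M)}\qquad\text{satisfies}\qquad\beta:=1-\gamma B/q>0.
$$
These constants depend only on $\gamma$.

**Step 2: the instance.** Let $G=(V,E)$ be a nonempty graph without isolated vertices, with its edges oriented arbitrarily. Introduce the following components, each encoded by numbers in $\{0,\dots,5\}$:

- a target $c_0\in\{0,1\}$ and a flag $g\in\{0,1\}$;
- two elements $\xi,\xi'\in\mathbb Z_3$;
- two elements $\alpha_v,\alpha'_v\in\mathbb Z_3$ for each vertex $v$;
- a permutation $\pi_{uv}$ of $\mathbb Z_3$ for each edge $uv$.

The only decision selects $c_0$, so $f(x,Q)=Q\{c_0=1\}$. The pattern has one *main row* $\{c_0,\xi,\xi'\}$. For each edge it also has $M$ copies of each of the two *check rows*
$$
\{g,\alpha_u,\alpha_v,\xi,\pi_{uv}\},\qquad\{g,\alpha'_u,\alpha'_v,\xi',\pi_{uv}\}.
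$$
We associate with these check rows the respective equations
$$
\pi_{uv}(\alpha_u-\alpha_v)=\xi,\qquad\pi_{uv}(\alpha'_u-\alpha'_v)=\xi'.\tag{13}
$$

Define two distributions.

- Under $P^0$, set $c_0=g=0$. Draw $\alpha\in\mathbb Z_3^V$ and $\xi$ independently and uniformly, and put $\alpha'=\alpha$ and $\xi'=\xi$. Draw each $\pi_{uv}$ independently and uniformly from the two permutations satisfying (13).
- Under $P^1$, set $c_0=g=1$. Draw $(\xi,\xi')$ uniformly from the six pairs of distinct elements, and give all remaining components fixed values.

The data are generated from $P=(1-m)P^0+mP^1$. Sampling from $P$ requires only the graph.

**Step 3: graphs that are not 3-colorable.** Suppose that an assignment satisfies all equations (13) and has $\xi\ne\xi'$. Then $\alpha_u-\alpha_v\ne\alpha'_u-\alpha'_v$ on every edge, so $\alpha-\alpha'$ is a proper 3-coloring.

If $G$ is not 3-colorable, the event $\{c_0=1\}$ is therefore covered by the following events:

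1. $c_0=1$ and $\xi=\xi'$;
2. $g=0$ and the equation of some check row fails;
3. $g=1$.

Let $I(P,Q)\le L$. The first event is determined by the main row and has $P$-probability zero. The second is a union of $P$-null events, one determined by each check row. By (3), the first two events together have $Q$-probability at most $I(P,Q)\le L$.

Each check row occurs $M$ times, so its relative entropy is at most $L/M$. Pinsker's inequality gives $Q\{g=1\}\le m+\sqrt{L/(2M)}$. Thus $f_*(x,P)\le B$. For $k\ge p(n+N)$, the assumed ratio and Markov's inequality imply
$$
\Pr\nolimits_P\{\hat f(x)<q\}\ge\beta.\tag{14}
$$

**Step 4: graphs that are 3-colorable.** Let $\chi\in\mathbb Z_3^V$ be a proper coloring. Define $P^\chi$ as follows. Set $c_0=1$ and $g=0$. Draw $\alpha$ uniformly and put $\alpha'=\alpha-\chi$. Independently, draw $(\xi,\xi')$ uniformly from the pairs of distinct elements. On each edge the two arguments in (13) differ, so exactly one permutation satisfies both equations. Let $\pi_{uv}$ be this permutation.

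We claim that every check row has the same distribution under $P^\chi$ as under $P^0$. Indeed, $(\alpha,\xi)$ is uniform. Given $(\alpha,\xi)$, the element $\xi'$ is uniform on the other two values. These two values yield the two permutations that map $\alpha_u-\alpha_v$ to $\xi$. This proves the claim for the first check row of each edge. The argument for the second is symmetric, because $(\alpha',\xi')$ is also uniform.

On the main row, $P^\chi$ agrees with $P^1$. Consider
$$
Q=(1-q)P^0+(q-m)P^\chi+mP^1 .
$$
Then $f(x,Q)=q$, and $Q$ agrees with $P$ on every check row. On the main row, the likelihood ratio of $P$ to $Q$ is $m/q$ if $c_0=1$, and $(1-m)/(1-q)$ otherwise.

Under $P$, the log-likelihood ratio $\Lambda_k$ of the entire data set is thus a sum of $k$ independent bounded variables with mean $\mathrm{kl}(m,q)$. Their distribution does not depend on $G$. Fix $L'\in(\mathrm{kl}(m,q),L)$. Splitting according to whether $\Lambda_k\le kL'$ and applying (FG) to $Q$ gives
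$$
\Pr\nolimits_P\{\hat f(x)<q\}\le e^{-k(L-L')}+\Pr\nolimits_P\{\Lambda_k>kL'\}.\tag{15}
$$
By the law of large numbers, the right-hand side is at most $\beta/2$ for all $k\ge k_0$, where $k_0$ depends only on $\gamma$.

**Step 5: the decision procedure.** Given $G$, construct the instance and take $k=\lceil\max\{k_0,p(n+N)\}\rceil$. Generate data from $P$, run the rule, and record whether $\hat f(x)<q$. This takes polynomial time. With fair random bits, the data can be generated within an arbitrarily small constant total variation error.

By (14) and (15), a constant number of independent repetitions decides 3-colorability with bounded error. Since this problem is NP-complete, $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

Simple instances have $H(x)=1$. On this class the component-wise rule already has limiting ratio at most $e/(e-1)$, although it ignores every observation except those of the target. The other observations can reduce the prediction by almost this entire factor. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient rule can use them to improve the worst case.

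The polynomial bound on the sample size is part of the result. If $k\to\infty$ on a fixed instance, the input eventually becomes long enough to permit exhaustive search.

### 4.2. The prescription problem

Theorem 4 also applies to prescription, since its feasible set is a singleton. The choice of a decision causes a further difficulty, which explains why (9) is a mixed-integer program even when the deterministic problem is easy.

**Proposition 2.** *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$, no polynomial-time algorithm finds a constant-factor minimizer of $f_*(\cdot,P)$ over the source–sink paths of a graph. This holds even if $L=1$ and $P$ is a known point mass.*

*Proof.* In the min–max shortest path problem, one minimizes the largest cost of a path over $K$ given scenarios. Under the stated assumption, this problem cannot be approximated within $\log^{1-\varepsilon}K$ for any $\varepsilon>0$, and in particular within a constant [18, Theorem 1]. Zero scenario costs may be replaced by sufficiently small positive numbers.

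Subdivide each arc into $K$ arcs. Let the $j$-th of them be observed only in row $j$, and let its support consist of zero and the original arc's cost in scenario $j$. Let $P$ be the point mass at zero and set $L=1$.

Write $b_j(x)$ for the cost of path $x$ in scenario $j$. Lemma 1, with $s_a=1$ on a single row and zero elsewhere, gives $f_*(x,P)\ge\theta\max_jb_j(x)$. Conversely, (3) gives $f(x,Q)\le\sum_jb_j(x)D(P_{O_j}\|Q_{O_j})$, so $f_*(x,P)\le\max_jb_j(x)$. The two objectives therefore agree within a constant factor. ∎

## 5. Conclusion

For nonnegative linear costs and observation patterns fixed in advance, we have identified three levels of worst-case performance. Linear rules have limiting ratio $H/(1-e^{-H})$, and the rule of Ketkov and Shilov attains it. Polynomial-time prediction rules attain $e/(e-1)$. With the finite sample guarantee and polynomially many samples, they cannot do better unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Rules with unrestricted running time approach the ratio $1$.

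Our reduction uses rows whose overlaps encode an arbitrary graph. It would be useful to characterize the families of patterns that admit a smaller ratio in polynomial time. Another question is whether a comparable threshold exists when the observed subsets depend on earlier observations.

## Appendix A. Supplementary material

**Proof of Proposition 1, part 1.** By convexity of $I(P,\cdot)$, mixing with $P$ shows that $\{Q:I(P,Q)<L\}$ is dense in the compact set $\{Q:I(P,Q)\le L\}$. Since $X$ is bounded, there is a finite set $\mathcal Q'$ of distributions with $I(P,Q)<L$ such that
$$
\max_{Q\in\mathcal Q'}f(x,Q)\ge f_*(x,P)-\varepsilon\qquad\forall x\in X.
$$
The event in the statement is contained in the union of the events $Z_Q=\{f(\hat x,Q)>\hat v\}$ over $Q\in\mathcal Q'$.

Fix such a $Q$ and choose $L'\in(I(P,Q),L)$. Under $P$, the log-likelihood ratio $\Lambda_k$ of the data is a sum of $k$ independent, identically distributed bounded variables with mean $I(P,Q)$. By (AG) and the law of large numbers,
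$$
\Pr\nolimits_P(Z_Q)\le e^{kL'}\Pr\nolimits_Q(Z_Q)+\Pr\nolimits_P\{\Lambda_k>kL'\}\longrightarrow0.
$$
For prediction, take $X=\{x\}$, use $\hat f\ge0$, and let $\varepsilon\downarrow0$.

**Proof of Proposition 1, part 2.** Let $\hat P_j$ be the empirical distribution of row $j$, and put $\eta_k=\bar d\ln(k+1)/k$. Define $\hat f(x)$ as the maximum of $f(x,Q)$ over
$$
\hat{\mathcal Q}=\Bigl\{Q\in\mathcal Q:\sum_jD(\hat P_j\|Q_{O_j})\le L+\eta_k\Bigr\},
$$
and as zero if this set is empty. There are at most $(k+1)^{\bar d}$ tuples of empirical distributions. Under $Q$, each has probability at most $\exp(-k\sum_jD(\hat P_j\|Q_{O_j}))$. Hence $\Pr_Q\{Q\notin\hat{\mathcal Q}\}\le e^{-kL}$, which proves (FG).

Set $\delta=\varepsilon/4$ and $\Delta=k^{-1/4}$. For fixed $q\in[0,1]$, consider the continuous function
$$
\zeta_q(u)=u\ln\frac{u}{(1-\delta)q+\delta u},\qquad u\in[0,1],
$$
with $\zeta_q(0)=0$. Its derivative satisfies $|\zeta_q'(u)|\le1+\ln(1/\delta)+\ln(1/u)$. On an interval of length at most $\Delta$, it therefore changes by at most
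$$
\tau_k=\Delta\bigl(2+\ln(1/(\delta\Delta))\bigr),
$$
uniformly in $q$.

By Hoeffding's inequality, all $\bar d$ empirical probabilities lie within $\Delta$ of their true values, except with $P$-probability at most $2\bar de^{-2\sqrt k}$. Suppose that they do. For $Q\in\hat{\mathcal Q}$, put $Q'=(1-\delta)Q+\delta P$. The estimate for $\zeta_q$ and convexity of relative entropy give
$$
I(P,Q')\le\sum_jD\bigl(\hat P_j\,\|\,(1-\delta)Q_{O_j}+\delta\hat P_j\bigr)+\bar d\tau_k\le(1-\delta)(L+\eta_k)+\bar d\tau_k .
$$
If $\eta_k+\bar d\tau_k\le\delta L$, then $I(P,Q')\le L$. It follows that $(1-\delta)f(x,Q)\le f(x,Q')\le f_*(x,P)$.

On the exceptional event, use $\hat f(x)\le\sum_aw_a$. Lemma 1 with $s_a=L/N$, together with $1-e^{-u}\ge u/(1+u)$, gives $\sum_aw_a\le(1+N/L)f_*(x,P)$. Consequently,
$$
\mathbb E_P\{\hat f(x)\}\le\Bigl(\frac1{1-\delta}+2\bar d\,(1+N/L)\,e^{-2\sqrt k}\Bigr)f_*(x,P).
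$$
Recall that $N\le\bar d$. Once $k$ exceeds a fixed polynomial in $\bar d$, $1/L$ and $1/\varepsilon$, the condition $\eta_k+\bar d\tau_k\le\delta L$ holds and the displayed factor is at most $1+\varepsilon$. ∎
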